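\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1)}\ }
\newcommand{\pf}{\par\smallskip\noindent Proof)\ }
\newcommand{\epf}{\begin{flushright}(End of Proof)\end{flushright}}

\title{Generic Identifiability of Large Dense Firing Process Networks:\\
Rooted Graphs up to In-degree $n-O(\log n)$,\\
Connected Graphs up to Linear In-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firing process network, or dependency network, defines a distribution on $n$ discrete variables by repeatedly choosing a random node and redrawing it from its table.
In this paper, we ask when this stationary distribution determines the directed graph, the tables and the firing probabilities.
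Let $n$ be large, and let the tables and the firing probabilities be generic.
If some node has a directed path to every node, and the in-degrees are at most $n-6\log_2n-2$, we prove that the network is determined among all networks with this in-degree bound.
The bound is optimal up to the factor 6, since no binary network is determined once in-degree $\lceil n-\log_2n\rceil$ is allowed.
For in-degrees at most $\gamma n$, where $\gamma>0$ is an absolute constant, the network is determined if and only if its graph is weakly connected.
Directed cycles of all lengths are allowed.
For fixed in-degree and connected graphs, a single least-squares problem gives a consistent learning algorithm.
\end{abstract}

\section{INTRODUCTION}
The aim of this paper is to find out how much of a network can be read back from the distribution that it generates.

Takabatake and Akaho (2012) introduced the \textit{firing process network} by dropping the constraints that tie together the conditional probability tables of a Markov network.
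The same model appears as the general dependency network of Heckerman et al.\ (2000).
They learn a directed graph from independent samples, measure its complexity by counting table entries, and interpret its edges.
These steps raise a basic question: are the edges and the entries properties of the model distribution at all?

Without a restriction they are not, because Gibbs sampling on the complete graph represents every positive distribution.
The problem is to find the weakest restriction that suffices.
The difficulties are:
\begin{itemize}
\item The model distribution has no closed form.
\item It loses the Markov properties, so conditional independence does not reveal the graph.
\item At independent variables, where calculation is easy, many different networks have the same distribution.
\end{itemize}
We show that sparsity is not needed.
For large $n$, generic tables and generic firing probabilities, a rooted network is determined even if every node reads all but $6\log_2n+2$ of the $n$ variables (Theorem 1).
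In the binary case, such a network can have $2^n/\mathrm{poly}(n)$ parameters, while the distribution itself has $2^n-1$.
For in-degrees at most $\gamma n$, weak connectivity is necessary and sufficient (Theorem 2).
In these ranges there is no counterpart of the Markov equivalence of Bayesian networks.

When trajectories are observed, the dynamics is identifiable (Nodelman, Shelton and Koller, 2003).
For stationary samples, Dettmer, Nguyen and Berg (2016) noted the necessary condition given by counting parameters, and reconstructed asymmetric Ising models numerically from moment equations.
The linearity of the stationarity equation in the generator has been used for quantum systems (Qi and Ranard, 2019)(Bairey et al., 2020), and we use it too.
The closest published theorems that we know concern continuous variables.
They treat linear drifts with Gaussian noise (Dettling et al., 2023)(Am\'endola et al., 2025) or non-Gaussian noise (Recke and Hansen, 2026), and nonlinear drifts on a given graph without 2-cycles, under a convexity condition (Schwank and Drton, 2026).

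Our approach is to continue the model distribution, as a rational function, to firing rates of both signs.
When the rates on a set of nodes nearly sum to zero, an arbitrarily weak coupling can produce a large parity on that set.
We tune linearly many such \textit{resonances} at once.
The result is a signed distribution with few, widely separated Fourier coefficients, from which all the parameters can be read off.

In Section 2, we formulate the model and state the results.
In Section 3, we reduce them to the existence of a combinatorial object called a frame.
In Section 4, we construct frames.
Section 5 gives the learning algorithm.

\section{FIRING PROCESS NETWORK}
\subsection{FORMULATION}
Let $G$ be a directed graph without self-loops on $V=\{0,\dots,n-1\}$.
Node $i$ has a variable $X_i$ with finitely many values (at least two), and a positive table $\theta_i(X_i|Y_i)$.
Its \textit{information source} $Y_i$ consists of the nodes with an edge to $i$, and its \textit{family} consists of these nodes and $i$.
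The \textit{random firing process} chooses node $i$ with probability $c_i>0$ and redraws $X_i$ from $\theta_i$.
The model distribution $\pi$ is the unique distribution with
\begin{equation}
\sum_ic_i\bigl(\pi(x_{-i})\theta_i(x_i|y_i)-\pi(x)\bigr)=0\quad\text{for all }x.
\label{eq:balance}
\end{equation}

A network is \textit{determined} within a class if every network of the class with the same $\pi$ has the same $c$ and the same tables, as functions of $x$.
``Almost every'' refers to Lebesgue measure on $(c,\theta)$.
Almost every table depends on all of its information source, so a determined network then also has a determined graph, apart from added edges that the tables ignore.
We call $G$ \textit{rooted} if some node has a directed path to every node.
This includes all strongly connected graphs.
We call $G$ \textit{weakly connected} if it is connected when directions are ignored.

We identify a set $R\subseteq V$ with its 0/1 vector, write $c_R=\sum_{i\in R}c_i$, and denote symmetric difference by $\triangle$.

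\subsection{LINEAR FORM OF THE BALANCE EQUATION}
Mark one value of each variable.
Let $\xi_i$ be $-1$ at the marked value of $X_i$ and $+1$ elsewhere, and let $\xi_R=\prod_{i\in R}\xi_i$.
Let $p=\prod_ip_i$ be a positive product distribution that gives each marked value probability $1/2$.
Means are taken under $p$, and $E_i$ averages over $X_i$ only.
Put $f=\pi/p$ and $g_i=c_i(\theta_i/p_i-1)$, so that $E_ig_i=0$.
Then Eq.(\ref{eq:balance}) becomes
\begin{equation}
L_f(c,g):=\sum_i\bigl(g_iE_if-c_i(f-E_if)\bigr)=0.
\label{eq:L}
\end{equation}
The function $L_f(c,g)$ has mean zero, and it is linear in $f$ and in $(c,g)$.

As a basis for functions of $X_i$, take $1$, $\xi_i$, and a basis of the mean-zero functions that vanish at the marked value.
Products $\chi$ of these form a basis for functions of $X$.
The \textit{support} of $\chi$ is the set of nodes where its factor is not $1$.
Multiplication by $\xi_i$ exchanges $1$ and $\xi_i$ and fixes the other factors.
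Thus multiplication by $\xi_R$ permutes the basis, and
\begin{equation}
\mathrm{supp}(\chi\xi_R)\supseteq\mathrm{supp}(\chi)\triangle R.
\label{eq:supp}
\end{equation}

Throughout, $\F$ is a collection of subsets of $V$ that is closed under taking subsets and contains the families of $G$.
Let $\mathcal V(\F)$ be the vector space of all $(c,g)$ with $c\in\mathbb R^V$ and
\[
g_i=\sum_{\chi:\ i\in\mathrm{supp}(\chi)\in\F}g_{i,\chi}\,\chi.
\]
A network on $G$ is \textit{$\F$-rigid} if the kernel of $L_f$ on $\mathcal V(\F)$ is one-dimensional.
This kernel contains the vector of every network with families in $\F$ and model distribution $\pi$.
Since $c_V=1$, an $\F$-rigid network is determined among the networks with families in $\F$.

\subsection{RESULTS}
The constants $n_0$ and $\gamma>0$ below are absolute.

\stmt{Theorem 1}
Let $n\ge n_0$ and let $G$ be rooted.
If $|\F|\le2^n/n^5$, then almost every network on $G$ is $\F$-rigid.
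In particular, if $G$ has in-degrees at most $D=n-6\log_2n-2$, then almost every network on $G$ is determined among all networks with in-degrees at most $D$.

\medskip
The second statement follows from the first.
For each of the finitely many competing graphs $G'$, the subsets of the families of $G$ and $G'$ number at most $2n\cdot2^{D+1}=2^n/n^5$.

\stmt{Theorem 2}
Let $n\ge n_0$, let $G$ have in-degrees at most $\gamma n$, and let $\F$ consist of all sets of size at most $\gamma n+1$.
If $G$ is weakly connected, then almost every network on $G$ is $\F$-rigid, and hence is determined among all networks with in-degrees at most $\gamma n$.
Otherwise, no network on $G$ is determined.

\medskip
The last statement is immediate: $\pi$ is a product over the components, and it does not change when the rates of one component are rescaled.
The next proposition shows that Theorem 1 is close to optimal, and that it needs generic $c$.

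\stmt{Proposition 3}
Let the variables be binary.
\begin{itemize}
\item[(a)] Let $D$ be an integer with $n-\log_2n\le D\le n-1$.
No network with in-degrees at most $D$ is determined within this class, even if $c$ is known.
\item[(b)] Let $n\ge6$, let $c$ be uniform, and let $G$ be a star with edges directed away from its center.
No network on $G$ is determined among the networks with uniform $c$ and in-degrees at most $2n/3+1$.
\end{itemize}
\pf
It suffices to find $g'\ne0$ with $L_f(0,g')=0$ that respects the in-degree bound, because small multiples of $g'$ can be added to $g$.

(a) Enlarge each information source to $D$ nodes.
There are $n2^D\ge2^n$ unknowns and at most $2^n-1$ independent equations.

(b) Let $z$ be the largest integer with $3z+2<n$.
Let $Z$ be a set of $z$ leaves and $W=V\setminus Z$.
Run the process in continuous time, with a rate-one clock at each node.
Given the past of the center, the leaves are independent.
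The law of each leaf is an affine function of one common number, the exponentially weighted time average of the center.
Hence the vectors $\pi(\cdot,x_Z)$ span a space of dimension at most $z+1$.
Let $g'_i$ vanish for $i\in Z$ and depend only on $X_W$ for $i\in W$.
This gives $|W|2^{|W|-1}$ unknowns and at most $(z+1)2^{|W|}$ equations, which is fewer.
The new in-degrees are at most $n-z-1\le2n/3+1$.
\epf

\section{RESONANT NETWORKS}
\subsection{REDUCTION TO ONE SIGNED NETWORK}
Let $G$ be weakly connected.
Fix $n-1$ of its edges that form a spanning tree $\T$ when directions are ignored.
In Sections 3 and 4, the parent set $\pa(i)$, children, ancestors and sinks refer to $\T$.
Number the nodes so that parents have smaller numbers than their children.
A set $R'$ is \textit{earlier} than $R$ if $\sum_{i\in R'}2^i<\sum_{i\in R}2^i$.

A \textit{signed network} is any real pair $(c,g)$ in which $g_i$ depends only on $\{i\}\cup\pa(i)$ and $E_ig_i=0$.
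It is \textit{regular} if $c_R\ne0$ for all $R\ne\emptyset$.

\stmt{Lemma 1}
For a regular signed network, Eq.(\ref{eq:L}) has a unique solution $f$ of mean one.
If $L_f$ has a one-dimensional kernel on $\mathcal V(\F)$ for one such network, then almost every network on $G$ is $\F$-rigid.
\pf
If $\chi$ has support $R$, then $L_\chi(c,g)=-c_R\chi+\sum_{i\notin R}g_i\chi$.
The sum involves only basis functions whose supports are later than $R$.
Thus the equations for the nonconstant coefficients of $f$ form a nonsingular triangular system.

Now let $(c,g)$ range over all real parameters of $G$.
By Cramer's rule, $f$ is a rational function of $(c,g)$ that is defined at the given signed network.
Some minor of $L_f$ of order $\dim\mathcal V(\F)-1$ is nonzero there, and so is nonzero almost everywhere.
It is invariant under scaling of $(c,g)$, and the positive multiples of actual networks form an open cone.
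Finally, the kernel always contains $(c,g)$ itself.
\epf

\subsection{AMPLITUDE OF A RESONANCE}
Let $\An(S)$ consist of $S$ and all its ancestors.
A nonempty set $S$ is \textit{linked} if $B=\An(S)$ is connected in $\T$.
A \textit{move} chooses a node $i$ of the current set $R$ and replaces $R$ by the earlier set $(R\setminus\{i\})\cup\pa(i)$.
A \textit{history} of $S$ is a sequence of moves from $S$ to $\emptyset$ that chooses each node of $B$ exactly once.
Histories are exactly the orderings of $B$ with children before parents.
If $U$ is the set of nodes not yet chosen, then $U$ is closed under parents, and the current set is
\[
R(U)=(S\cap U)\cup\{u\in U\mid u\text{ has a child in }B\setminus U\}.
\]
For $U\ne\emptyset,B$, we call this set \textit{intermediate} for $S$.
Since $\An(R(U))\subseteq U$, every intermediate set $R$ satisfies
\begin{equation}
\An(R)\subseteq\An(S),\qquad S\cap\An(R)\subseteq R.
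\label{eq:inter}
\end{equation}
We define the \textit{amplitude}
\[
\Psi_S(c)=\sum_{\text{histories}}\ \prod_{R}\frac1{c_R},
\]
where $R$ runs over the intermediate sets of the history.

For an edge $e$ of $B$, let $S_e$ be the part of $S$ on the child's side of $e$.
It is nonempty.
For a nonempty set $A$ of edges of $B$ that leave $u$, put
\[
R_{u,A}=\{u\}\cup\Bigl(S\setminus\bigcup_{e\in A}S_e\Bigr).
\]
This is the intermediate set reached when exactly the child sides of these edges have been chosen.
The next proof writes a sum over orderings as an integral over a cone, as in Boussicault et al.\ (2012).

\stmt{Lemma 2}
Let $S$ be linked.
On the hyperplane $c_S=0$, the amplitude is a nonzero rational function, and $\Psi_S=\prod_{u\in B}I_u$, where
\[
I_u=\prod_e\frac1{c_{R_{u,\{e\}}}}\quad(u\in S),\qquad
I_u=\sum_{(e_1,e_2,\dots)}\ \prod_s\frac1{c_{R_{u,\{e_1,\dots,e_s\}}}}\quad(u\notin S).
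\]
Here $e$ runs over the edges of $B$ that leave $u$, and the sum is over their orderings.
For $u\notin S$, we also have
\begin{equation}
I_u\prod_e(-c_{S_e})=1+\sum_{A\ne\emptyset}(-1)^{|A|}\frac{c_u}{c_{R_{u,A}}}.
\label{eq:closed}
\end{equation}
\pf
We first find a point of the hyperplane where all denominators are positive.
Start with $c=0$ on $S$ and $c=1$ elsewhere.
For each edge $j\to k$ of $B$ with $j\in S$, choose $s\in S$ that is $k$ or a descendant of $k$, add $1$ to $c_j$, and subtract $1$ from $c_s$.
Then $c_S=0$.
If $U$ is closed under parents, each operation adds $0$ or $1$ to $c_{S\cap U}$.
If also $U\ne\emptyset,B$, then some edge $j\to k$ of $B$ leaves $U$.
Either $j\in S$ and this edge adds $1$, or $j\in R(U)\setminus S$.
In both cases $c_{R(U)}>0$.
Hence $\Psi_S>0$ near this point, and it suffices to prove the identities there.

Give the nodes of $B$ real times $t_i$, up to a common shift, with $d_e=t_j-t_k>0$ for each edge $e=(j\to k)$.
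Let $R_t$ be the current set at time $t$, and integrate
\[
\exp\Bigl(-\int_{\min_it_i}^{\max_it_i}c_{R_t}\,dt\Bigr).
\]
Splitting by the order of the times, and using the consecutive gaps as coordinates, gives $\Psi_S$.

Since $B$ is a tree, the $d_e$ are also coordinates, with Jacobian $\pm1$, and they range independently over $(0,\infty)$.
A node $i\in S$ is present from the start until $t_i$.
A node $u\notin S$ is present for the duration $\max_ed_e$, over the edges that leave $u$.
Since $c_S=0$, the inner integral equals
\[
-\sum_ec_{S_e}d_e+\sum_{u\in B\setminus S}c_u\max_{e\text{ leaves }u}d_e.
\]
The integral therefore factorizes over $u$.
For $u\in S$, the factor is $\prod_e(-c_{S_e})^{-1}=I_u$.
For $u\notin S$, we have $c_{R_{u,A}}=c_u-\sum_{e\in A}c_{S_e}$, and splitting by the order of the $d_e$ gives $I_u$.
To get Eq.(\ref{eq:closed}), write $\exp(-c_u\max_ed_e)$ as the integral of $c_u\exp(-c_us)$ over $s>\max_ed_e$, and integrate over the $d_e$ first.
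\epf

\subsection{FRAMES}
Let $S_0=\emptyset$, let $S_1,\dots,S_m$ be linked sets, and put
\[
H=\{c\mid c_{S_l}=0\text{ for all }l\}.
\]
An index $l\in\{0,\dots,m\}$ is \textit{clear} for $T\in\F$ if $T\triangle S_l\triangle S_k\notin\F$ for all $k\ne l$.
If $T\ne\emptyset$ and $l$ is clear for $T$, then $T\triangle S_l$ is none of $S_0,\dots,S_m$.
We call the sets a \textit{frame} if they have the following properties.
\begin{description}
\item[F1.] $S_1,\dots,S_m$ are linearly independent, and the only 0/1 vectors in their span are $S_0,\dots,S_m$.
\item[F2.] No $S_k$ is intermediate for any $S_l$ with $l\ge1$, and no $\Psi_{S_l}$ vanishes identically on $H$.
\item[F3.] Every index is clear for $\emptyset$.
For each nonempty $T\in\F$, the vectors $T\setminus S_l$, with $l$ clear for $T$, span $\mathbb R^T$.
\item[F4.] For almost every $c^*\in H$, the following equations in $\bar c\in H$ and real numbers $\bar g_{k,T}$ force $\bar c$ to be a multiple of $c^*$.
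For each $i$, each $T$ with $i\in T\subseteq\{i\}\cup\pa(i)$, and each $l$ clear for $T$,
\begin{equation}
\sum_{k\in T\setminus S_l}\bar g_{k,T}=\mathbf 1[i\notin S_l]\,\frac{\bar c_{T\triangle S_l}}{c^*_{T\triangle S_l}}.
\label{eq:rates}
\end{equation}
\end{description}
By F1, almost every $c^*\in H$ has $c^*_R\ne0$ for every $R$ outside the frame.
By F3, this includes the single nodes.

\stmt{Lemma 3}
Assume F1 and F2.
For almost every $c^*\in H$, there are regular signed networks, indexed by $\varepsilon\to0$, such that $c\to c^*$,
\[
g_i=\varepsilon\sum_{T:\ i\in T\subseteq\{i\}\cup\pa(i)}(1+o(1))\,\xi_T,\qquad f=\sum_R\mu_R\xi_R,
\]
$\mu_{S_l}\to2^{|S_l|}$ for $0\le l\le m$, and $\mu_R=O(\varepsilon)$ for all other $R$.
\pf
Take $c^*$ with $c^*_R\ne0$ outside the frame and with all $\Psi_{S_l}(c^*)\ne0$.
Let $\eta_i=(1+\xi_i)/2$, and consider
\[
g_i=\xi_i\bigl(2h_i+c_i(2b-1)\bigr),
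\]
where $b$ is real and $h_i$ is a multilinear polynomial in the $\eta_j$, $j\in\pa(i)$.
The span of the $\xi_R$ is invariant under $f\mapsto L_f(c,g)$, so we look for $f$ in this span.
Let $\langle\phi\rangle$ be the mean of $f\phi$.
Put $\zeta_R=\prod_{i\in R}(\eta_i-b)$ and $\nu_R=\langle\zeta_R\rangle$.
The $\nu_R$ are coordinates for $f$.
Testing Eq.(\ref{eq:L}) against the $\zeta_R$ gives the equivalent system
\begin{equation}
\nu_\emptyset=1,\qquad c_R\nu_R=\sum_{i\in R}\langle h_i\zeta_{R\setminus\{i\}}\rangle.
\label{eq:moments}
\end{equation}
The right-hand side is a combination of the $\nu_{R'}$ with $R'$ earlier than $R$.
Its coefficients are linear in $h$ and polynomial in $b$.

We prescribe the resonant moments and solve for the rates.
Choose vectors $w^l$ with $w^l_{S_k}=\delta_{lk}$, and put $c=c^*+\sum_lz_lw^l$, so that $c_{S_l}=z_l$.
Set $\nu_{S_l}=\alpha_l$, with $\alpha_0=1$.
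Eliminating the other moments recursively from Eq.(\ref{eq:moments}) leaves
\begin{equation}
z_l=\sum_{k:\ S_k\text{ earlier than }S_l}K_{lk}(z,b,h)\frac{\alpha_k}{\alpha_l}\qquad(1\le l\le m).
\label{eq:fixed}
\end{equation}
Here $K_{lk}$ is analytic near $z=0$, is polynomial in $(b,h)$, and vanishes at $h=0$.
The implicit function theorem gives an analytic solution $z(b,h,\alpha)$ near $(1/2,0,\mathbf 1)$, with $z=0$ at $h=0$.

We claim that no $z_l$ vanishes identically.
Its Taylor series in $h$ is obtained by iterating Eq.(\ref{eq:fixed}), so the coefficients are polynomials in $b$ and the $\alpha_k^{\pm1}$.
It is enough to show that this formal series is nonzero after we substitute
\[
b=0,\qquad h_i=\omega_i\prod_{j\in\pa(i)}\eta_j.
\]
Then Eq.(\ref{eq:moments}) reads $c_R\nu_R=\sum_{i\in R}\omega_i\nu_{(R\setminus\{i\})\cup\pa(i)}$.
Thus $K_{lk}$ is a sum over \textit{segments}, that is, sequences of moves from $S_l$ to $S_k$ with no frame set in between.
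A segment contributes $\omega_i$ for each move that chooses $i$, and $1/c_R$ for each set $R$ in between.

Every term in the series of $z_l$ comes from a collection of segments, and a segment from $S_k$ to $S_{k'}$ carries the factor $\alpha_{k'}/\alpha_k$.
Suppose that these factors multiply to $1/\alpha_l$.
Since segments always lead to earlier sets, they must then join into a single sequence of moves from $S_l$ to $\emptyset$.
If the monomial in $\omega$ is $\prod_{i\in\An(S_l)}\omega_i$, this sequence is a history.
By F2, it consists of one segment.
The coefficient of $\alpha_l^{-1}\prod_{i\in\An(S_l)}\omega_i$ is therefore $\Psi_{S_l}(c^*)\ne0$, which proves the claim.

It follows that the points where all $z_l\ne0$ are dense.
Define $h^\circ$ by $2\xi_ih_i^\circ=\sum_T\xi_T$, with $T$ as in the statement.
Choose such a point within distance $\varepsilon^2$ of $(1/2,\varepsilon h^\circ,\mathbf 1)$.
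For small $\varepsilon$, the signed network is regular and $g$ has the stated form.
Eq.(\ref{eq:moments}) gives $\nu_R=O(\varepsilon)$ outside the frame, and $\mu_R=\langle\xi_R\rangle=2^{|R|}\nu_R+O(\varepsilon^2)$.
\epf

\stmt{Lemma 4}
If a frame exists, then almost every network on $G$ is $\F$-rigid.
\pf
Take the networks of Lemma 3, with $c^*$ as in F4.
By Lemma 1, it suffices that one of them has a one-dimensional kernel.
If none does, each has a unit kernel vector $(c',g')$ with $c'_0=0$.
It satisfies
\[
0=L_f(c',g')=\sum_R\mu_R\Bigl(\sum_{k\notin R}g'_k-c'_R\Bigr)\xi_R.
\]
Let $\chi$ have support $T\in\F$, let $l$ be clear for $T$, and take the coefficient of $\chi\xi_{S_l}$.
By Eq.(\ref{eq:supp}), the support of $\chi\xi_{S_l}\xi_{S_j}$ is not in $\F$ for $j\ne l$.
Hence the terms $R=S_j$ with $j\ne l$ contribute nothing, and
\begin{equation}
\mu_{S_l}\sum_{k\in T\setminus S_l}g'_{k,\chi}
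=\mathbf 1[\chi=\xi_T]\,c'_{T\triangle S_l}\,\mu_{T\triangle S_l}+O(\varepsilon|g'|).
\label{eq:row}
\end{equation}
For $T\ne\emptyset$, the right-hand side is $O(\varepsilon)$.
By F3, $g'=O(\varepsilon)$.
Along a subsequence, $c'\to\bar c$ and $g'/\varepsilon\to\bar g$, where $|\bar c|=1$ and $\bar c_0=0$.
Taking $T=\emptyset$ in Eq.(\ref{eq:row}) gives $\bar c\in H$.

Now let $i\in T\subseteq\{i\}\cup\pa(i)$ and $\chi=\xi_T$.
Eq.(\ref{eq:row}) also holds for the kernel vector $(c,g)$, in which only $g_i$ contains $\xi_T$.
This gives
\[
\mu_{T\triangle S_l}/\varepsilon\to\mathbf 1[i\notin S_l]\,2^{|S_l|}/c^*_{T\triangle S_l}.
\]
Dividing Eq.(\ref{eq:row}) for $(c',g')$ by $\varepsilon$ and passing to the limit, we get Eq.(\ref{eq:rates}).
By F4, $\bar c$ is a multiple of $c^*$.
Since $\bar c_0=0\ne c_0^*$, we have $\bar c=0$, a contradiction.
\epf

\section{CONSTRUCTION OF FRAMES}
We choose $S_1,\dots,S_m$ independently at random.
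``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $\T$ and $\F$.
The published facts K1, K2 and LO are stated in the Appendix.

\subsection{TWO TOOLS}
\stmt{Lemma 5}
Let $i,j\in T\subseteq\{i\}\cup\pa(i)$ with $j\ne i$.
Suppose that the sets $T\setminus S_l$, with $l$ clear for $T$, include $T$, $T\setminus\{j\}$, and $\{k\}$ for every $k\in T\setminus\{i\}$.
Then Eq.(\ref{eq:rates}) implies $\bar c_j=\lambda c^*_j$ and $\bar c_{T\setminus\{j\}}=\lambda c^*_{T\setminus\{j\}}$ for a common $\lambda$.
\pf
The sets $\{k\}$ give $\bar g_{k,T}=0$ for $k\ne i$.
Put $\lambda=\bar g_{i,T}$.
On $H$, we have $c_{T\triangle S_l}=c_{T\setminus S_l}-c_{T\cap S_l}$.
So the other two sets give $\bar c_{T\setminus\{j\}}\pm\bar c_j=\lambda(c^*_{T\setminus\{j\}}\pm c^*_j)$.
\epf

\stmt{Lemma 6}
Suppose that each $S_l$ takes any given value with probability at most $\kappa$.
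Condition on some of the sets.
Let $P$ be a polynomial of degree at most $d$, determined by these sets, that is not identically zero on their orthogonal complement.
Then the probability that F1 holds and $P$ vanishes on $H$ is at most $md\kappa$.
\pf
Reveal the other sets one at a time, and let $W$ be the span so far.
If $P$ is nonzero on $W^\perp$, it vanishes on at most $d$ hyperplanes of $W^\perp$.
Each is the orthogonal complement of a space $W'\supset W$ with one more dimension.
If the next span is $W'$ and F1 holds, then the next set is the only 0/1 vector in $W'\setminus W$.
Thus at most $d$ values are bad at each step.
\epf

\subsection{ROOTED GRAPHS}
\noindent Proof of Theorem 1)\
Let $\T$ be a spanning tree directed away from the root.
Every nonempty set is linked.
Let $m=n-C$, where the positive integer $C$ is from K2, and let the $S_l$ be uniform subsets of $V$.
W.h.p., $0<|S_l|\le0.6n$ for all $l\ge1$.
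We show that F1--F4 hold w.h.p., and then Lemma 4 applies.

\textit{F1.}
Linear independence follows from K1.
For $R\subseteq V$, put $v(R)=(1,\mathbf 1-2R)\in\{\pm1\}^{n+1}$.
If $R=\sum_{l\ge1}\lambda_lS_l$, then
\[
v(R)=\sum_{l\ge1}\lambda_lv(S_l)+\Bigl(1-\sum_{l\ge1}\lambda_l\Bigr)v(S_0).
\]
After multiplying each coordinate and each vector by an independent random sign, $v(S_0),\dots,v(S_m)$ are independent and uniform.
So K2 shows that $R$ must be one of the $S_l$.

\textit{F2.}
Working down from the root, pair each unpaired non-sink with one of its children.
This partitions $V$ into at least $n/2$ parts, each an edge or a single sink.
Fix $k\ne l$, both positive.
Eq.(\ref{eq:inter}) fails for $R=S_k$, $S=S_l$ if a sink lies in $S_k\setminus S_l$.
It also fails if an edge $u\to v$ has $v\in S_k$ and $u\in S_l\setminus S_k$.
So $S_k$ is intermediate for $S_l$ with probability at most $(7/8)^{n/2}$.
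The sets $\emptyset$ and $S_l$ are never intermediate for $S_l$, by the positivity in the proof of Lemma 2.

A node has at most $|S_l|$ children in $\An(S_l)$.
By Lemma 2, $\Psi_{S_l}\prod_{u,A}c_{R_{u,A}}$ is therefore a nonzero polynomial on $\{c_{S_l}=0\}$ of degree at most $n2^{0.6n}$.
Apply Lemma 6 with $\kappa=2^{-n}$, and sum over $l$.

\textit{F3.}
Let $T\in\F$ and $s=n-|T|$.
Since $2^{|T|}\le|\F|$, we have $s\ge5\log_2n$.
Join two indices $k,l\in\{0,\dots,m\}$ if $T\triangle S_l\triangle S_k\in\F$.
Each pair is joined with probability at most $n^{-5}$, and these events are independent for pairs that form a forest.
The clear indices are the isolated ones.
If at least $2w$ indices are not clear, there is a forest with $w$ edges, and this has probability at most $n^{-3w}$.
Take $w=\lceil\min(0.4s,\ n/\log_2n)\rceil$.
The sum of these probabilities over all $T$ is at most
\[
\sum_{s\ge5\log_2n}n^sn^{-1.2s}+2^n2^{-3n}=o(1).
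\]
Thus w.h.p.\ every $T$ has at least
\[
m-2w\ge\max(|T|,\ n-3n/\log_2n)
\]
clear indices in $\{1,\dots,m\}$.

Consider the $m\times n$ matrix with rows $V\setminus S_l$.
It has $2^{o(n)}$ square submatrices of order at least $n-3n/\log_2n$.
By K1, w.h.p.\ all of them are nonsingular.
Take the clear rows of $T$, and extend $T$ to the same number of columns.
The columns in $T$ are then independent on the clear rows, so these rows span $\mathbb R^T$.
Also, except with probability $n\cdot n^2\cdot n^{-5}$, every index is clear for $\emptyset$ and for every edge of $\T$.

\textit{F4.}
W.h.p., for every edge $T=\{i,j\}$, the sets $T\setminus S_l$ include $\{i\}$, $\{j\}$ and $T$.
By Lemma 5, $\bar c_i/c^*_i=\bar c_j/c^*_j$.
Since $\T$ is connected, $\bar c$ is a multiple of $c^*$.
\epf

\subsection{WEAKLY CONNECTED GRAPHS}
In a general tree, a uniform set need not be linked, because removing a sink can disconnect its ancestors.
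We therefore keep certain sinks in place, and randomize the other nodes.

\medskip
\noindent Proof of Theorem 2)\
Let $\gamma$ be sufficiently small.
We construct a frame and apply Lemma 4.

\textit{The sets.}
Call a sink with one parent a \textit{leaf}.
For each node that has leaves among its children, select one of them.
The selected leaves and the sinks with two or more parents are \textit{fixed}.
All other nodes are \textit{free}.
Let $r$ be a node such that every component of $\T-r$ has at most $n/2$ nodes.
If $r$ is a sink, it is fixed.

For a fixed node $i\ne r$, let $B_i$ be the component of $\T-i$ that contains $r$, and let $i'$ be the parent of $i$ in $B_i$.
Then $B_i$ is closed under parents, and $|B_i|\ge n/2$.
In $B_i$, as in $V$, the non-sinks are at least as numerous as the selected leaves.
Since $\T$ is a tree, they are also at least as numerous as the other fixed nodes.
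So at least a third of the nodes are free.

We use three kinds of sets.
Each has a \textit{domain} and contains all fixed nodes of its domain.
Except as specified below, it contains each free node of its domain independently with probability $1/2$.
\begin{itemize}
\item \textit{Full sets.} There are $M=\lceil n/200\rceil$ of these, with domain $V$.
\item \textit{Cut sets.} For each fixed $i\ne r$, there is one set with domain $B_i$. It contains $r$ and $i'$.
\item \textit{Star sets.} If $r$ is a sink, then for each $j\in\pa(r)$ there is one set with domain $V$. It contains $j$ and no other parent of $r$.
\end{itemize}
There are at most $\gamma n$ star sets, and every set has at least $n/7$ random coordinates.
Every non-sink has a directed path to a fixed node, and a path that leaves $B_i$ passes through $i'$.
Thus $\An(S_l)$ is the domain of $S_l$ with some free leaves removed, and $S_l$ is linked.

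\textit{F3.}
W.h.p., $|S_l\triangle S_k|\ge n/20$ for all $k\ne l$, so every index is clear for every $T\in\F$.
On the full sets, any $t$ given free columns of the matrix with rows $V\setminus S_l$ are dependent with probability at most $2^{t-M}$.
For small $\gamma$, w.h.p.\ any $\gamma n+1$ or fewer of these columns are independent.

Suppose that $y$ is supported on $T\in\F$ and $y_{V\setminus S_l}=0$ for all $l$.
The full sets give $y=0$ on the free nodes.
The cut set of $i$ says that $y$ sums to zero over $i$ and the fixed nodes that $i$ separates from $r$.
By induction toward $r$, we get $y=0$ off $r$.
Finally, $S_0$ gives $y_r=0$.

\textit{A bound on linear combinations.}
We use a counting argument of the kind in Odlyzko (1988).
Consider the matrix with rows $S_1,\dots,S_m$.
We also allow a variant, in which we condition on one $S_l$ and append one deterministic row that is linearly independent of $S_l$.
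We claim that there is an absolute constant $k_0$ such that, in both cases, with probability $1-e^{-\Omega(n)}$:
\begin{itemize}
\item[($*$)] The rows are independent, and every 0/1 vector in their span has nonzero coefficients on fewer than $k_0$ random rows.
\end{itemize}
Begin by revealing the fixed columns.
On these columns, the differences between a full set and the cut sets form the triangular system used above.
So the linear dependencies among the rows, restricted to these columns, form a space of dimension at most $M+\gamma n+1\le n/150$.

While a dependency remains, it involves a random row.
Reveal a new column that is random in that row.
With probability at least $1/2$, the dimension drops.
Except with probability $e^{-\Omega(n)}$, no dependency remains after at most $n/50$ steps.
Each random row still has at least $n/10$ unrevealed random entries.

A 0/1 vector in the span is now determined by its revealed coordinates, so there are at most $2^n$ candidate coefficient vectors.
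Suppose that a candidate involves $k$ random rows.
Then at least $n/20$ unrevealed columns each have at least $k/20$ random entries in those rows.
By LO, each such column independently gives a value in $\{0,1\}$ with probability at most $2\sqrt{20/k}$.
For $k\ge k_0$ and large $k_0$, the candidate survives with probability at most $4^{-n}$.
This proves ($*$).

\textit{F1.}
A set is forced to contain at most two free nodes.
A union bound therefore gives, w.h.p.:
\begin{itemize}
\item[($**$)] Among any $k_0+1$ of $S_1,\dots,S_m$, each set has two nodes that none of the others has.
\end{itemize}
Also, w.h.p.\ any two of these sets intersect: the cut and star sets contain $r$, and a full set shares at least $n/7$ random coordinates with any other set.
By ($*$) and ($**$), a 0/1 vector in the span has all its coefficients in $\{0,1\}$.
Since the sets intersect, at most one coefficient is nonzero.

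\textit{F2.}
Fix $k\ne l$, both positive, and consider a random coordinate $u$ of $S_k$ that is not a parent of $r$.
If $u$ is a leaf, then $u\in S_k\setminus S_l$ violates Eq.(\ref{eq:inter}) for $R=S_k$, $S=S_l$.
If $u$ is a non-sink, then $u\in\An(S_k)$.
In this case, Eq.(\ref{eq:inter}) is violated if $u$ is outside the domain of $S_l$, or if $u\in S_l\setminus S_k$.
These are at least $n/7-\gamma n$ independent events, each of probability at least $1/4$.
So w.h.p.\ no frame set is intermediate for another.

It remains to show that no factor $I_u$ of $\Psi_{S_l}$ vanishes on $H$.
This is clear unless $u\notin S_l$ and at least two edges of $\An(S_l)$ leave $u$.
In that case, let $e$ be one of them and put $R=R_{u,\{e\}}$.
Then $R\cap S_l$ is a nonempty proper subset of $S_l$.
W.h.p., ($*$) holds with $R$ appended, for all the at most $n^2$ choices of $l$ and $u$.

Let $u\in R'\subseteq S_l\cup\{u\}$, and suppose that $c_{R'}$ is a multiple of $c_R$ on $H$.
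Then $R'$ is a combination of $R$, $S_l$ and fewer than $k_0$ other frame sets.
By ($**$), those other sets have coefficient zero, so $R'=aR+\lambda S_l$.
The coordinate $u$ gives $a=1$.
The coordinates in $S_l$ show that both $\lambda$ and $1+\lambda$ lie in $\{0,1\}$.
Hence $R'=R$.
Consequently, the term $A=\{e\}$ in Eq.(\ref{eq:closed}) has a pole on $H$ that neither its numerator nor any other term can cancel.
Thus $I_u$ does not vanish on $H$.

\textit{F4.}
W.h.p., the full sets realize all four patterns on every pair of free nodes.
Put $\lambda_i=\bar c_i/c_i^*$.
We apply Lemma 5 in three ways; in each, $S_0$ supplies the set $T$ itself.
\begin{itemize}
\item For an edge $j\to i$ with $i$ free, the full sets give $\lambda_i=\lambda_j$.
\item For a fixed $i\ne r$, take $T=\{i,i'\}$.
The cut set of $i$ supplies $T\setminus\{i'\}$, and a full set supplies $\{i'\}$.
Thus $\lambda_i=\lambda_{i'}$.
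\item For another parent $j$ of this $i$, take $T=\{i,i',j\}$.
The cut set supplies $T\setminus\{i'\}$, and full sets supply $\{i'\}$ and $\{j\}$.
Thus $\bar c_i+\bar c_j=\lambda_{i'}(c^*_i+c^*_j)$, and so $\lambda_j=\lambda_i$.
\end{itemize}
If $r$ is not a sink, this covers every edge.

If $r$ is a sink, then $\lambda$ is constant on each component $C_j$ of $\T-r$, where $j\in\pa(r)$.
Let $S^j$ be the star set of $j$, and put
\[
P(c)=\det\bigl(c_{S^j\cap C_k}\bigr)_{j,k\in\pa(r)}.
\]
The vector equal to $-1$ at $r$, to $1$ on $\pa(r)$ and to $0$ elsewhere is orthogonal to all star sets, and $P=1$ there.
By Lemma 6 with $\kappa=2^{-n/7}$, w.h.p.\ $P(c^*)\ne0$ for almost every $c^*\in H$.
Since $\bar c-\lambda_rc^*\in H$, we have $\sum_k(\lambda_k-\lambda_r)c^*_{S^j\cap C_k}=0$ for every $j\in\pa(r)$.
Hence $\lambda_k=\lambda_r$ for all $k$.
\epf

\section{LEARNING ALGORITHM}
\subsection{PARAMETER- AND STRUCTURE-LEARNING}
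Let $n\ge n_0$.
Suppose that we have $N$ independent samples from a network on an unknown weakly connected graph, with in-degrees at most a known $d\le\gamma n$.
Let $\F_d$ consist of all sets of size at most $d+1$, and let $k=\dim\mathcal V(\F_d)$.
For any test function $\phi$, the mean of $\phi L_f(c,g)$ equals
\begin{equation}
\Bigl\langle\sum_i\bigl(E_i(g_i\phi)-c_i(\phi-E_i\phi)\bigr)\Bigr\rangle_\pi,
\label{eq:test}
\end{equation}
where $\langle\cdot\rangle_\pi$ denotes expectation under $\pi$.
This is a linear form in $(c,g)$ whose coefficients can be estimated from the samples.
\begin{enumerate}
\item Draw $k$ test functions $\phi(x)=\prod_i\phi_i(x_i)$, with all values $\phi_i(x_i)$ independent and standard normal.
\item Replace $\pi$ by the empirical distribution in Eq.(\ref{eq:test}).
Minimize the sum of squares of the $k$ forms over $\mathcal V(\F_d)$, subject to $c_V=1$.
\item Report the edge $j\to i$, $j\ne i$, if $|g_{i,\chi}|>N^{-1/4}$ for some $\chi$ whose support contains $j$.
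Report $c$ and $\theta_i=p_i(1+g_i/c_i)$.
\end{enumerate}

\stmt{Corollary 4}
For almost every such network, and almost every choice of test functions, the parameter error is $O(N^{-1/2})$ in probability as $N\to\infty$.
Almost surely, the reported graph is $G$ for all large $N$.
\pf
If $L_f(c,g)\ne0$, then Eq.(\ref{eq:test}) is a nonzero multilinear polynomial in the values $\phi_i(x_i)$.
So each new test function almost surely lowers the dimension of the solution space, until this space is the kernel of $L_f$.
By Theorem 2, that kernel is the line through the true parameter, so the forms are jointly injective on $\{c_V=0\}$.
The minimizer is therefore a smooth function of the coefficients near their true values.
The central limit theorem and the law of the iterated logarithm give the two claims.
\epf

\subsection{COMPUTATIONAL COST}
For fixed $d$ and bounded numbers of values, $k=O(n^{d+1})$.
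Forming the equations takes $O(Nnk^2)$ arithmetic operations, and solving them takes $O(k^3)$.
The algorithm neither searches over graphs nor runs the firing process.
The constant in Corollary 4 depends on the network and the test functions, and we do not claim that polynomially many samples suffice.

\section{CONCLUSION}
For large networks with generic tables and generic firing probabilities, we have shown:
\begin{itemize}
\item A rooted network is determined by its model distribution up to in-degree $n-O(\log n)$.
For binary variables, the logarithmic gap is necessary.
\item Up to in-degree $\gamma n$, a network is determined exactly when it is weakly connected.
\end{itemize}
Where these results give identifiability, no free table entry is redundant, so the parameter count in the node-by-node MDL of Takabatake and Akaho involves no overcounting.
The distributions obtained by clamping nodes are also determined by the unclamped distribution.

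Questions that remain open here include:
\begin{itemize}
\item The threshold for uniform firing probabilities, which differs from the generic one by Proposition 3.
\item Whether in-degree $n-O(\log n)$ can be reached on every weakly connected graph.
\item The number of samples needed, as a function of $n$.
\item The sequential firing process, whose balance equation is not linear in the tables.
\end{itemize}

\subsubsection*{References}
Am\'endola,~C., Boege,~T., Hollering,~B. and Misra,~P. (2025). Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

Bairey,~E., Guo,~C., Poletti,~D., Lindner,~N.~H. and Arad,~I. (2020). Learning the dynamics of open quantum systems from their steady states. New Journal of Physics 22, 032001.

Boussicault,~A., F\'eray,~V., Lascoux,~A. and Reiner,~V. (2012). Linear extension sums as valuations on cones. Journal of Algebraic Combinatorics 35, pp.573-610.

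Dettling,~P., Homs,~R., Am\'endola,~C., Drton,~M. and Hansen,~N.~R. (2023). Identifiability in continuous Lyapunov models. SIAM Journal on Matrix Analysis and Applications 44(4). arXiv:2209.03835.

Dettmer,~S.~L., Nguyen,~H.~C. and Berg,~J. (2016). Network inference in the non-equilibrium steady state. Physical Review E 94, 052116.

Erd\H{o}s,~P. (1945). On a lemma of Littlewood and Offord. Bulletin of the American Mathematical Society 51, pp.898-902.

Heckerman,~D., Chickering,~D.~M., Meek,~C., Rounthwaite,~R. and Kadie,~C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. Journal of Machine Learning Research 1, pp.49-75.

Kahn,~J., Koml\'os,~J. and Szemer\'edi,~E. (1995). On the probability that a random $\pm1$-matrix is singular. Journal of the American Mathematical Society 8(1), pp.223-240.

Nodelman,~U., Shelton,~C.~R. and Koller,~D. (2003). Learning continuous time Bayesian networks. Proceedings of UAI. arXiv:1212.2498.

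Odlyzko,~A.~M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. Journal of Combinatorial Theory, Series A 47, pp.124-133.

Qi,~X.-L. and Ranard,~D. (2019). Determining a local Hamiltonian from a single eigenstate. Quantum 3, 159.

Recke,~C.~O. and Hansen,~N.~R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Schwank,~R. and Drton,~M. (2026). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

Takabatake,~K. and Akaho,~S. (2012). Constraint-free graphical model with fast learning algorithm. arXiv preprint, June 2012.

\subsection*{Appendix}
\subsubsection*{Facts on Random Sign Vectors}
\textbf{K1)} (Kahn, Koml\'os and Szemer\'edi, 1995, main theorem).
There is $a<1$ such that a uniform $k\times k$ matrix with entries $\pm1$ is singular with probability $O(a^k)$.
The same bound holds for uniform 0/1 matrices, whose singularity probability at order $k$ equals that of $\pm1$ matrices at order $k+1$.

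\medskip\noindent
\textbf{K2)} (Kahn, Koml\'os and Szemer\'edi, 1995, Corollary 4).
There is a constant $C$ with the following property.
Let $t\le k-C$, and let $v_1,\dots,v_t$ be independent and uniform in $\{\pm1\}^k$.
The probability that their real span contains a $\pm1$ vector other than $\pm v_1,\dots,\pm v_t$ tends to zero as $k\to\infty$.

\medskip\noindent
\textbf{LO)} (Erd\H{o}s, 1945).
A linear combination of $k$ independent fair 0/1 variables, with nonzero real coefficients, takes any given value with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$.

\end{document}
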